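# The L₂ Theory of the Bernstein Copula Density: A Short Proof and Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the L₂ theory of Sancetta (2003) for the Bernstein copula density estimator of order $m$, based on $n$ independent observations with known marginals. The kernel of the estimator is the derivative of a binomial tail probability, and hence a covariance. This gives the variance bound directly, without approximating any binomial probability. Two corrections to the original theorem are needed. First, one derivative of the density does not give an interior bias of order $1/m$, nor the optimal order derived from it. A Lipschitz gradient gives both. Second, the density process has a continuous Gaussian limit for fixed $m$, but not when $m$ grows with $m^{k/2}/n\to0$ in dimension $k$. The remaining assertions are proved under the original condition.

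**Keywords:** Bernstein Polynomial, Binomial Distribution, Copula Density, Mean Square Error, Weak Convergence.

**JEL Classification:** C14.

## 1 Introduction

A copula describes the dependence in a random vector apart from its marginals, and Bernstein polynomials turn its empirical version into an estimator that has a density. Smoothing of this kind was studied by Vitale (1975) on the interval and by Tenbusch (1994) on the square and the triangle. It was applied to copulae by Sancetta (2003); see also Sancetta and Satchell (2004). Later work treats mixing data (Bouezmarni et al., 2010), unknown marginals (Janssen et al., 2014), and the simplex and its boundary (Ouimet, 2021, 2022).

The central fact of this theory is that, inside the $k$-cube, the variance has order $m^{k/2}/n$, whereas that of the underlying histogram has order $m^k/n$. The proofs known to us obtain this from fine estimates of binomial probabilities. Sancetta (2003) replaces their squares by squared normal densities, with an appeal to the Edgeworth expansion. Ouimet (2021) uses a local limit theorem. The short recent argument of Fathallah (2026), for the integrated variance on the interval, uses beta integrals and Stirling's formula. A pointwise estimate such as that of Zeng (1998) could also be used, but it needs its own proof.

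This note proves Theorem 2 of Sancetta (2003) with no such input. The estimator is defined by differentiation, and we keep it in that form. If $S$ is binomial $(m,t)$ with $0<t<1$, the kernel in one coordinate is

$$
\frac{\partial}{\partial t}\Pr(S\ge mx)=\frac{\operatorname{cov}(S,\,I\{S\ge mx\})}{t(1-t)}\le\frac{\sqrt m}{2\sqrt{t(1-t)}} .
$$

The variance of a nonnegative variable is at most its maximum times its mean, so the order $m^{k/2}/n$ follows at once. The same formula gives the exact variance constant from the ordinary central limit theorem.

The theorem cannot be proved exactly as printed. Its assertions on the interior bias and the interior optimal order are false under its hypothesis of one derivative. Its functional limit for the density is false when $m\to\infty$ and $m^{k/2}/n\to0$. We refute these assertions and prove corrected versions. All the others are proved under the original hypothesis.

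The ingredients have a history. The covariance formula is a form of de Moivre's identity for the binomial mean deviation (see Diaconis and Zabell, 1991). It says that the kernel is the zero-bias density of Goldstein and Reinert (1997), up to location and scale. Bounding such a derivative by a standard deviation is the Cramér–Rao argument, and is also a standard way to bound derivatives of Bernstein polynomials. Our treatment of the bias is the usual probabilistic one, used for example by Fathallah (2026). Our treatment of the distribution function for growing $m$ follows the idea of Segers et al. (2017, Proposition 3.1). The variance constant is also known. The contribution is the derivation of the variance theory from the single formula above, together with the two corrections.

Sections 2 and 3 define the estimator. Section 4 states a result on its kernel and then the main theorem. Section 5 gives the counterexample for the bias. The two theorems are proved in Section 6, and Section 7 concludes.

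## 2 Copulae and the Bernstein Operator

Let $k\ge2$. A copula $C$ is a distribution function on $[0,1]^k$ with uniform marginals. For $m\ge1$, put

$$
P_{v,m}(t)=\binom mv t^v(1-t)^{m-v},
$$

with $P_{v,m}=0$ unless $0\le v\le m$. The Bernstein operator is

$$
(B_mf)(u)=Ef(S_1/m,\dots,S_k/m),
$$

where the $S_j$ are independent and binomial $(m,u_j)$. Clearly $\|B_mf\|_\infty\le\|f\|_\infty$. If $f$ is continuous, then $B_mf\to f$ uniformly, by Chebyshev's inequality and uniform continuity.

## 3 The Empirical Bernstein Copula

As in Sancetta (2003), the marginals are known. The data are therefore vectors $U_1,\dots,U_n$ with distribution function $C$.

**Definition 1.** *The empirical copula and the empirical Bernstein copula are*

$$
C_n(u)=\frac1n\sum_{s=1}^n\prod_{j=1}^kI\{U_{sj}\le u_j\},\qquad \tilde C_B=B_mC_n .
$$

Write $G_t(x)=\Pr(S\ge mx)$, where $S$ is binomial $(m,t)$. Independence of the $S_j$ gives

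$$
\tilde C_B(u)=\frac1n\sum_{s=1}^n\prod_{j=1}^kG_{u_j}(U_{sj}).
$$

**Notation.** *We write $a\preceq b$, or $a=O(b)$, if $|a|\le Ab$ with $A$ independent of $m$ and $n$. We write $a\asymp b$ if $a\preceq b\preceq a$. A point $u$ is interior if $u\in(0,1)^k$, and a vertex if $u\in\{0,1\}^k$. We put $\lambda_j=[u_j(1-u_j)]^{1/2}$. The standard normal density is $\varphi$, and $|x|$ is the Euclidean norm.*

## 4 The Bernstein Copula Density

**Definition 2.** *The Bernstein copula density estimator is $\tilde c_B=\partial_1\cdots\partial_k\tilde C_B$. Thus*

$$
\tilde c_B(u)=\frac1n\sum_{s=1}^nK_u(U_s),\qquad K_u(x)=\prod_{j=1}^k\kappa_{u_j}(x_j),\qquad \kappa_t(x)=\frac{\partial}{\partial t}G_t(x). \tag{1}
$$

### 4.1 The Kernel as a Covariance

There are two ways to differentiate $G_t$. The first shows that (1) is the smoothed histogram of Sancetta (2003), and controls the bias. The second controls the variance.

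**Theorem 1.**

*i. Let $t\in[0,1]$. Then $\kappa_t=mP_{v,m-1}(t)$ on $(v/m,(v+1)/m]$ for $0\le v<m$, and $\kappa_t=0$ outside $(0,1]$. It is a probability density, and a variable $Y$ with this density satisfies*

$$
E(Y-t)=\frac{1/2-t}{m},\qquad E(Y-t)^2\le\frac1m . \tag{2}
$$

*ii. Let $t\in(0,1)$, $\lambda=[t(1-t)]^{1/2}$ and $W=(S-mt)/(\lambda\sqrt m)$, where $S$ is binomial $(m,t)$. For every real $w$,*

$$
\kappa_t\Big(t+\frac{\lambda w}{\sqrt m}\Big)=\frac{\sqrt m}{\lambda}\,g_{m,t}(w),\qquad g_{m,t}(w):=E[W\,I\{W\ge w\}]. \tag{3}
$$

*Moreover, $0\le g_{m,t}(w)\le\min\{1/2,1/|w|\}$, and $g_{m,t}(w)\to\varphi(w)$ as $m\to\infty$. In particular,*

$$
\kappa_t(x)\le\min\Big\{\frac{\sqrt m}{2\lambda},\ \frac1{|x-t|}\Big\}. \tag{4}
$$

### 4.2 Mean Square Error and Weak Convergence

**Condition 1.** *$U_1,\dots,U_n$ are independent, with common copula $C$ and copula density $c$. For each $u\in[0,1]^k$ there is $L<\infty$ such that $|c(x)-c(u)|\le L|x-u|$ for all $x\in[0,1]^k$.*

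In particular, $c$ is continuous. We put $M=\max c$.

**Remark.** *Sancetta (2003) assumes that $c$ has a finite first derivative everywhere in the cube, and in his proof takes the partial derivatives to be bounded. Either assumption implies Condition 1.*

**Definition 3.** *For $1\le\beta\le2$, the density has smoothness $\beta$ at $u$ if there are $a\in\mathbb R^k$ and $H<\infty$ such that*

$$
|c(x)-c(u)-a\cdot(x-u)|\le H|x-u|^\beta\quad\text{for all }x\in[0,1]^k .
$$

Condition 1 gives smoothness 1 at every point. A Lipschitz gradient gives smoothness 2 at every point. Put

$$
z_B=\sqrt{nm^{-k/2}}\,(\tilde c_B-E\tilde c_B),\qquad \tilde Z_B=\sqrt n\,(\tilde C_B-E\tilde C_B),
$$

and, for interior $u$,

$$
\sigma^2(u)=\frac{c(u)}{\prod_j(2\sqrt\pi\,\lambda_j)} .
$$

The parts of the main theorem are numbered as in the original.

**Theorem 2.** *Assume Condition 1. In parts i–iv, fix $u$ and let $c$ have smoothness $\beta$ at $u$. The value $\beta=1$ is always allowed.*

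*i. $\operatorname{Bias}(\tilde c_B(u))\preceq m^{-\beta/2}$, which is $m^{-1}$ when $\beta=2$. At a vertex, $\operatorname{Bias}(\tilde c_B(u))\preceq m^{-1}$ whatever $\beta$ is.*

*ii. (a) If $u$ is interior, then for all $m$ and $n$,*

$$
\operatorname{var}(\tilde c_B(u))\le\frac{M\,m^{k/2}}{2^k\,n\prod_j\lambda_j},
$$

*and $nm^{-k/2}\operatorname{var}(\tilde c_B(u))\to\sigma^2(u)$ as $m\to\infty$.*

*(b) If $u$ is a vertex, then*

$$
\operatorname{var}(\tilde c_B(u))=\frac{m^k}{n}c(u)+O\Big(\frac{m^{k-1}}n\Big).
$$

*iii. As $m,n\to\infty$, $\tilde c_B(u)\to c(u)$ in mean square*

*(a) at an interior point, if $m^{k/2}/n\to0$;*

*(b) at a vertex, if $m^k/n\to0$.*

*iv. The bound on the mean square error (MSE) given by i and ii has its smallest order at $m\asymp r_n$, where*

*(a) $r_n=n^{2/(k+2\beta)}$ at an interior point, which is $n^{2/(k+4)}$ when $\beta=2$;*

*(b) $r_n=n^{1/(k+2)}$ at a vertex.*

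*If $c(u)>0$, the exact MSE also attains its minimum over $m$, and every minimizer satisfies $m^*\preceq r_n$.*

*v. Let $n\to\infty$.*

*(a) For every fixed $m\ge1$, $z_B$ and $\tilde Z_B$ converge weakly, in the uniform norm on $[0,1]^k$, to centred Gaussian processes with continuous paths. The covariance functions of the limits are $E[z_B(u)z_B(u')]$ and $E[\tilde Z_B(u)\tilde Z_B(u')]$, which do not depend on $n$.*

*(b) If $m\to\infty$ at any rate, $\tilde Z_B$ converges weakly, in the same norm, to a centred Gaussian process with continuous paths and covariance*

$$
\Gamma(u,u')=C(u\wedge u')-C(u)C(u')=\lim E[\tilde Z_B(u)\tilde Z_B(u')],
$$

*where $\wedge$ is the coordinatewise minimum.*

*(c) If $m\to\infty$ and $m^{k/2}/n\to0$, the values of $z_B$ at finitely many distinct interior points converge jointly to independent $N(0,\sigma^2(u))$ variables. Consequently, $z_B$ has no limit with continuous paths on $(0,1)^k$.*

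The original parts ii and iii are contained in the above. So are the vertex cases of i and iv. The original interior cases of i and iv are the cases $\beta=2$, and Section 5 shows that no smaller $\beta$ suffices. In the original, "optimal" refers to minimizing the bound on the MSE, so the statement about $m^*$ is an addition.

The original part v has two readings. Its covariances depend on $m$, which suggests that $m$ is fixed. This is v(a), where the original restriction $m-k\ge2$ turns out to be unnecessary. Its proof, however, lets $m$ grow with $n$. On that reading, the assertion for $\tilde Z_B$ is v(b), and the assertion for $z_B$ is refuted by v(c).

## 5 Illustrative Example

We show that one derivative is not enough in parts i and iv(a). Fix $1<\beta<2$, put $b=\int_0^1|t-\tfrac12|^\beta dt$, and let

$$
c(x)=1+\big(|x_1-\tfrac12|^\beta-b\big)\big(x_2-\tfrac12\big),\qquad u=\big(\tfrac12,\tfrac34,\tfrac12,\dots,\tfrac12\big).
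$$

Both factors in the product integrate to zero and are at most $1/2$ in absolute value. Hence $c$ is a copula density and $c\ge3/4$. It is continuously differentiable on the closed cube, so the original hypothesis holds. It has smoothness $\beta$ at $u$, since

$$
c(x)-c(u)+b(x_2-\tfrac34)=|x_1-\tfrac12|^\beta(x_2-\tfrac12).
$$

Let $Y$ have density $K_u$, so that its coordinates are independent and $E\tilde c_B(u)=Ec(Y)$. By (2), $E(Y_2-\frac12)=\frac14(1-\frac1m)$. Therefore

$$
\operatorname{Bias}(\tilde c_B(u))=\frac14\Big[\Big(1-\frac1m\Big)E|Y_1-\tfrac12|^\beta+\frac bm\Big].
$$

By (4), the density of $Y_1$ is at most $\sqrt m$. So $|Y_1-\frac12|\ge1/(4\sqrt m)$ with probability at least $1/2$, and $E|Y_1-\frac12|^\beta\ge m^{-\beta/2}/32$. Together with Theorem 2(i), this gives

$$
\operatorname{Bias}(\tilde c_B(u))\asymp m^{-\beta/2},
$$

which is not $O(1/m)$.

Taking $m\asymp n^{2/(k+2\beta)}$ in parts i and ii shows that the minimal MSE is $O(n^{-2\beta/(k+2\beta)})$. A minimizer must have squared bias at most this large, so $n^{2/(k+2\beta)}\preceq m^*$. With part iv, we get $m^*\asymp n^{2/(k+2\beta)}$, which is not $O(n^{2/(k+4)})$.

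## 6 Proofs

**Proof of Theorem 1.** For $x\in(v/m,(v+1)/m]$ we have $G_t(x)=\sum_{i>v}P_{i,m}(t)$. For $x\notin(0,1]$, $G_t(x)$ does not depend on $t$.

*i.* Since $P_{i,m}'=m(P_{i-1,m-1}-P_{i,m-1})$, the derivative of the sum telescopes to $mP_{v,m-1}(t)$. Thus $\kappa_t$ is the density of $Y=(T+V)/m$, where $T$ is binomial $(m-1,t)$ and $V$ is an independent uniform variable on $(0,1]$. This gives the mean in (2), and

$$
m^2E(Y-t)^2=(m-1)t(1-t)+\tfrac1{12}+(\tfrac12-t)^2\le m .
$$

*ii.* We also have $P_{i,m}'(t)=(i-mt)P_{i,m}(t)/\lambda^2$. Summing over $i\ge mx$ gives

$$
\kappa_t(x)=\lambda^{-2}E[(S-mt)I\{S\ge mx\}],
$$

which is (3). Write $g=g_{m,t}$. By part i, $g\ge0$. Since $EW=0$ and $EW^2=1$,

$$
g(w)=E\big[W\big(I\{W\ge w\}-\tfrac12\big)\big]\le\tfrac12E|W|\le\tfrac12 .
$$

For $w>0$ we have $g(w)\le EW^2/w=1/w$. For $w<0$ we have $g(w)=E[-W\,I\{W<w\}]\le1/|w|$. These bounds and (3) give (4).

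Finally, $W$ converges in law to a standard normal variable, by the central limit theorem. The function $y\mapsto yI\{y\ge w\}$ has at most one discontinuity, and $EW^2=1$ gives uniform integrability. Hence $g(w)\to\int_w^\infty y\varphi(y)\,dy=\varphi(w)$. ■

**Proof of Theorem 2.** Let $Y$ have density $K_u$, and put $\mu(u)=E\tilde c_B(u)$. By (1) and independence,

$$
\mu(u)=Ec(Y)\in[0,M],\qquad n\operatorname{var}(\tilde c_B(u))=\int K_u^2\,c-\mu(u)^2 . \tag{5}
$$

*i.* By Definition 3, (2) and Jensen's inequality,

$$
|\mu(u)-c(u)|\le|a\cdot E(Y-u)|+H\,E|Y-u|^\beta\le\frac{\sum_j|a_j|}{2m}+H\Big(\frac km\Big)^{\beta/2}.
$$

At a vertex, Theorem 1(i) shows that $K_u$ is $m^k$ times the indicator of the cube of side $1/m$ at that vertex. So $|Y-u|\le\sqrt k/m$, and $|\mu(u)-c(u)|\le L\sqrt k/m$.

*ii.* At an interior point, (4) gives

$$
\int K_u^2\,c\le\mu(u)\sup K_u\le M\prod_j\frac{\sqrt m}{2\lambda_j},
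$$

which proves the bound in (a). For the limit, extend $c$ by zero outside the cube and substitute $x_j=u_j+\lambda_jw_j/\sqrt m$. By (3),

$$
m^{-k/2}\int K_u^2\,c=\frac1{\prod_j\lambda_j}\int_{\mathbb R^k}c(x)\prod_jg_{m,u_j}(w_j)^2\,dw .
$$

The integrand is at most $M\prod_j\min\{1/4,w_j^{-2}\}$, which is integrable. It converges pointwise to $c(u)\prod_j\varphi(w_j)^2$. Since $\int\varphi^2=1/(2\sqrt\pi)$, dominated convergence and (5) give the limit $\sigma^2(u)$.

At a vertex, $K_u^2=m^kK_u$. So (5) and part i give

$$
n\operatorname{var}(\tilde c_B(u))=m^k\mu(u)-\mu(u)^2=m^kc(u)+O(m^{k-1}).
$$

*iii and iv.* Put $(p,q)=(\beta,k/2)$ at an interior point and $(p,q)=(2,k)$ at a vertex. By parts i and ii,

$$
\mathrm{MSE}\preceq m^{-p}+m^q/n ,
$$

which proves iii. The first term decreases in $m$ and the second increases. They are equal at $m=n^{1/(p+q)}=r_n$. The smallest order of their sum is therefore $r_n^q/n$, attained at $m=\lceil r_n\rceil$.

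Now let $c(u)>0$. By part ii, there are $\gamma>0$ and $m_0$ such that $\mathrm{MSE}\ge\gamma m^q/n$ for $m\ge m_0$. They do not depend on $n$, because the right sides in (5) do not. So a minimizer $m^*$ exists. Either $m^*<m_0$, or comparison with $\lceil r_n\rceil$ gives $\gamma(m^*)^q/n\preceq r_n^q/n$. In both cases $m^*\preceq r_n$.

*v(a).* Divide $(0,1]^k$ into $m^k$ cells of side $1/m$. Let $\xi_n$ be $\sqrt n$ times the centred vector of their relative frequencies. Both $G_t$ and $\kappa_t$ are constant on each interval $(v/m,(v+1)/m]$. Hence $(z_B,\tilde Z_B)$ is the image of $\xi_n$ under a fixed linear map from $\mathbb R^{m^k}$ to pairs of polynomials. This map is continuous for the uniform norm, because its domain has finite dimension. By the central limit theorem, $\xi_n$ converges in law to a centred Gaussian vector whose covariance matrix is that of every $\xi_n$. Applying the map proves the claim.

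*v(b).* Only this part uses empirical process theory, through two textbook results (van der Vaart and Wellner, 1996, Example 2.1.3 and Theorem 1.11.1).

- Donsker's theorem: $\alpha_n=\sqrt n(C_n-C)$ converges weakly, in the uniform norm, to a centred Gaussian process $\alpha$ with covariance $\Gamma$ and continuous paths.
- The extended continuous mapping theorem: suppose that maps $\Lambda_n$ satisfy $\Lambda_nf_n\to f$ uniformly whenever $f_n\to f$ uniformly and $f$ is continuous. Then $\Lambda_n\alpha_n$ also converges weakly to $\alpha$.

We have $\tilde Z_B=B_m\alpha_n$, and for such $f_n$ and $f$,

$$
\|B_mf_n-f\|_\infty\le\|f_n-f\|_\infty+\|B_mf-f\|_\infty\to0 .
$$

So $\tilde Z_B$ converges weakly to $\alpha$. Its covariance function is the Bernstein polynomial, in $2k$ variables, of the continuous function $\Gamma$, and therefore tends to $\Gamma$.

*v(c).* Let $u\ne u'$ be interior, and choose $i$ with $\delta=|u_i-u_i'|>0$. Every real $x$ is at distance at least $\delta/2$ from $u_i$ or from $u_i'$. So (4) gives

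$$
\kappa_{u_i}\kappa_{u_i'}\le\frac2\delta\,(\kappa_{u_i}+\kappa_{u_i'}),\qquad\text{whence}\qquad\int\kappa_{u_i}\kappa_{u_i'}\le\frac4\delta .
$$

For $j\ne i$, (4) gives $\int\kappa_{u_j}\kappa_{u_j'}\le\sqrt m/(2\lambda_j)$. Therefore

$$
E[z_B(u)z_B(u')]=m^{-k/2}\Big(\int K_uK_{u'}\,c-\mu(u)\mu(u')\Big)=O(m^{-1/2}),
$$

while $E[z_B(u)^2]\to\sigma^2(u)$ by part ii. Moreover, $z_B(u)$ is the sum of the independent centred terms $(nm^{k/2})^{-1/2}(K_u(U_s)-\mu(u))$. By (4), these are bounded by a constant times $(m^{k/2}/n)^{1/2}$, which tends to zero. Lindeberg's central limit theorem gives the stated joint limits.

Suppose that a process $z$ with continuous paths had these finite dimensional laws. Choose an interior $u$ with $c(u)>0$, and let $u'\to u$ with $u'\ne u$. Then $z(u')-z(u)\to0$ almost surely. But this difference is centred normal with variance at least $\sigma^2(u)>0$, a contradiction. ■

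## 7 Final Remarks

The variance bound rests on the identity (3) and on the first two moments of a binomial variable. The limiting variance needs, in addition, only the central limit theorem and dominated convergence. The argument uses no Stirling formula, Edgeworth expansion, expansion of cell probabilities or entropy bound for smooth functions. The local normal approximation, which earlier proofs take as an input, comes out of (3) in the form needed here.

The same bound covers the faces of the cube. Since $\kappa_t\le m$ always, Condition 1 gives, at every $u$,

$$
\operatorname{var}(\tilde c_B(u))\le\frac Mn\prod_j\min\Big\{m,\frac{\sqrt m}{2\lambda_j}\Big\}.
$$

The bound can also be integrated. Since $\int_0^1[t(1-t)]^{-1/2}dt=\pi$, the integrated variance is at most $M(\pi/2)^km^{k/2}/n$. If $c$ has a Lipschitz gradient, the bias bound is uniform in $u$, and so $E\|\tilde c_B-c\|_2^2\preceq m^{-2}+m^{k/2}/n$. Dependent data and estimated marginals lie outside the original theorem and have not been treated here.
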